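# NEWTON-TYPE METHODS WITH GENERALIZED DISTANCES: SUPERLINEAR DECREASE OF ANALYTIC CONVEX OBJECTIVES WITHOUT NONDEGENERACY

Claude

*Autonomous unpublished manuscript*

**ABSTRACT**

We construct an interior Newton-type method for minimizing a real analytic convex function on $\Re^n$ over an arbitrary closed convex set with nonempty interior, assuming that the solution set is nonempty and bounded. An iteration uses at most one Hessian, $O(n^2)$ gradients, $2n$ one-dimensional searches, two linear least squares problems, and three subproblems in which a strongly convex quadratic plus a Bregman distance is minimized. For almost every choice of a fixed sampling pattern, and from every interior starting point, the objective values converge with R-order greater than one. Thus, in exact arithmetic, accuracy $\tau$ is reached in $O(\log\log(1/\tau))$ iterations, with a problem-dependent constant. No error bound, second order sufficiency, strict complementarity or uniqueness is assumed. The Hessian may vanish at the solution to arbitrary unknown orders, different in different directions. The result extends to smooth convex functions of finite type. No deterministic method based on local evaluations achieves a comparable bound for all $C^\infty$ convex functions.

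**Key words.** Newton method, generalized distances, degenerate solutions, superlinear convergence

**AMS subject classifications.** 90C25, 90C30

## 1 Introduction

Let $C\subset\Re^n$ be closed and convex with nonempty interior $C^0$, and let $f:\Re^n\to\Re$ be smooth and convex. We ask how fast a Newton-type method can solve

$$\min_{x\in C}f(x).\tag{1.1}$$

Iusem and Solodov [7] proposed to minimize, at an iterate $x\in C^0$, the function

$$y\mapsto\langle\nabla f(x),y\rangle+\tfrac12\langle(\nabla^2f(x)+\nu I)(y-x),y-x\rangle+\lambda D_g(y,x),\tag{1.2}$$

and then to search along a segment or a curve. The Bregman distance $D_g$ takes care of the constraints. The objective enters only through a convex quadratic, which is the advantage of (1.2) over a proximal subproblem. Their analysis concerns accumulation points and gives no rate.

The reason for using second derivatives is superlinear convergence, and this is lost at degenerate solutions. For $f(x)=x_1^4+x_2^6$, a Newton step multiplies the coordinates by $2/3$ and $4/5$. No stepsize removes both, and regularization only slows the method down.

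The known remedies need either regularity or more information.

- Regularized Newton methods converge superlinearly under strong convexity [5], a local error bound [12], or a Hölderian error bound with exponent close enough to one. For the last condition see [13] and the recent work of Lee and Wright [10]. All of these exclude $f(t)=t^4$.
- Acceleration techniques for singular equations [6, 8] impose regularity on the singularity itself.
- Under fourth order growth, adaptive gradient steps converge nearly linearly [3].
- Tensor methods are superlinear if their order is high enough for the degree of uniform convexity [4]. They need the corresponding derivatives and have nonquadratic subproblems.
- Deflation [11] treats isolated roots of polynomial systems by forming larger systems with higher derivatives.
- Real algebraic algorithms have doubly logarithmic dependence on the accuracy [15], but need explicit polynomial data and have cost exponential in $n$.

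We show that, for analytic convex $f$ with a nonempty bounded solution set, second derivatives and subproblems of the form (1.2) suffice for superlinear convergence of the objective values on every $C$. The method uses a fixed pattern of $2(n+1)^2$ sample points, which must avoid a null set. The size of the pattern does not depend on the degeneracy. To our knowledge the result is new even for $C=\Re^n$ with the Euclidean distance, where every subproblem is a linear system.

The idea is as follows. Near a solution $x^*$, the function $f$ minus its tangent plane is approximately weighted homogeneous. Euler's identity then gives

$$f(x)\approx\langle\nabla f(x),\Lambda(x-x^*)\rangle+\text{an affine function of }x,\tag{1.3}$$

where the matrix $\Lambda$ contains the reciprocals of the orders of vanishing. Relation (1.3) is linear in the unknown affine vector field and affine function, so it can be fitted by least squares. The fit is not unique and need not determine $x^*$. However, a zero of the fitted field locates the degenerate coordinates of $x^*$, which are the ones a quadratic model cannot find. We take a Newton step from that zero, and hold those coordinates in place by adding outer products of Taylor residuals to the Hessian.

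Fitting Euler's identity with a scalar degree is due to Jacobson and Oksman [9], who minimized homogeneous functions in this way. The normal form behind (1.3) is due to Schulz [16].

Section 2 collects the facts needed about $g$ and $f$. The algorithm is stated in Section 3 and analyzed in Section 4. Section 5 gives the lower bound for $C^\infty$ functions, and Section 6 discusses the scope of the results.

## 2 Bregman Functions and Functions of Finite Type

Let $g$ be convex and continuous on $C$ and differentiable on $C^0$, and put

$$D_g(y,x)=g(y)-g(x)-\langle\nabla g(x),y-x\rangle.$$

We assume that $g$ is *boundary coercive*: $\langle\nabla g(y^k),x-y^k\rangle\to-\infty$ whenever $x\in C^0$ and $\{y^k\}\subset C^0$ tends to a boundary point. Every kernel admitted in [7] has these properties.

For a strongly convex quadratic $q$, a point $x\in C^0$ and $\varepsilon>0$, define

$$Y(q,x,\varepsilon)=\arg\min_{y\in C}\Big\{q(y)+\frac{\varepsilon^2}{1+\|\nabla g(x)\|}D_g(y,x)\Big\}.\tag{2.1}$$

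**Lemma 2.1** *The point $Y=Y(q,x,\varepsilon)$ exists, is unique and lies in $C^0$. For every compact $\mathcal L\subset C$ there is $K$ such that, if $x\in\mathcal L\cap C^0$ and $q$ has modulus of strong convexity $\nu$, then*

$$q(Y)+\frac\nu2\|Y-\bar y\|^2\le q(\bar y)+K\varepsilon^2\qquad\text{for all }\bar y\in\mathcal L.\tag{2.2}$$

**Proof.** The minimand is continuous and strongly convex on $C$. Along the segment from a boundary point to $x$, its derivative tends to $-\infty$ at the boundary end. Hence the minimizer is interior. Inequality (2.2) follows from strong convexity, $D_g\ge0$, and

$$D_g(\bar y,x)\le2\max_{\mathcal L}|g|+\|\nabla g(x)\|\operatorname{diam}\mathcal L.\qquad∎$$

In Sections 2–4 we assume the following.

**A1.** $f:\Re^n\to\Re$ is convex and of class $C^\infty$.

**A2.** The solution set $X^*$ of (1.1) is nonempty and bounded.

**A3.** (Finite type.) There is $x^*\in X^*$ such that the restriction of $f$ to each line through $x^*$ either is affine or has a nonzero derivative of order at least two at $x^*$.

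Condition A3 is automatic for real analytic $f$. For the analysis, translate $x^*$ to the origin and write

$$F(x):=f(x)-f(0)=\ell(x)+h(x),\qquad \ell(x):=\langle\nabla f(0),x\rangle.$$

Then $\ell\ge0$ on $C$ and $h\ge0$ on $\Re^n$.

Let $k(d)\in\{2,4,\dots,\infty\}$ be the order of vanishing of $t\mapsto h(td)$ at zero. The sets $L_m=\{d:k(d)\ge m\}$ are nested subspaces, because

$$h(t(d+\tilde d))\le\tfrac12h(2td)+\tfrac12h(2t\tilde d).$$

Choose an orthonormal basis $e_1,\dots,e_n$ such that every $L_m$ is spanned by basis vectors, and put $k_l=k(e_l)$.

Split the coordinates of a vector as $\omega=(\omega_u,\omega_v,\omega_s)$, according to whether $k_l=2$, $4\le k_l<\infty$, or $k_l=\infty$. Some groups may be empty. Put $\omega'=(\omega_u,\omega_v)$ and $L=\{\omega:\omega'=0\}$. Let $1/\delta$ be the least common multiple of the finite $k_l$, with $\delta=1$ if there are none. With $1/\infty=0$, define

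$$\Lambda=\operatorname{diag}(1/k_l),\qquad E_\varepsilon=\operatorname{diag}(\varepsilon^{1/k_l}),\qquad h_\varepsilon(\omega)=h(E_\varepsilon\omega)/\varepsilon.$$

The algorithm will not know any of these objects. The next lemma is essentially Schulz's normal form [16]. We prove the version that we need.

**Lemma 2.2** *Fix $\bar\varepsilon\ge1$. The function $h$ does not depend on the $s$-coordinates, and there is a polynomial $P(\omega)=Q(\omega_u)+r(\omega_v)$ with the following properties.*

1. *$Q$ is a positive definite quadratic form, $r$ is positive away from zero, and every monomial of $r$ has degree at least four.*
2. *$\langle\nabla P(\omega),\Lambda\omega\rangle=P(\omega)$.*
3. *On bounded sets, $h_\varepsilon-P$ and its first two derivatives are $O(\varepsilon^\delta)$, uniformly for $0<\varepsilon\le\bar\varepsilon$.*
4. *There is $c>0$ such that $h_\varepsilon(\omega)\ge c\|\omega'\|$ whenever $\|\omega'\|\ge1$ and $0<\varepsilon\le\bar\varepsilon$.*

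**Proof.** By A3, $h$ vanishes on $L$. A finite convex function that is constant on a line is invariant along that line, so $h$ depends only on $\omega'$. If $h(d)=0$, then $h$ vanishes on $[0,d]$, and hence $d\in L$. The case $L=\Re^n$ is trivial. Otherwise let $\bar k$ be the largest finite $k_l$.

For bounded $\omega$, convexity gives

$$0\le h(E_\varepsilon\omega)\le\frac1n\sum_lh(n\varepsilon^{1/k_l}\omega_le_l)=O(\varepsilon).\tag{2.3}$$

Expand $h$ to order $\bar k$ in the variables $\omega'$. The remainder contributes $O(\varepsilon^{1/\bar k})$ to $h_\varepsilon$ and to its first two derivatives. A monomial $\omega^\alpha$ acquires the factor $\varepsilon^{\sum\alpha_l/k_l-1}$, whose exponent is an integer multiple of $\delta$. By (2.3), no term with a negative exponent occurs. Let $P$ be the sum of the terms with exponent zero. This proves item 3. The polynomial $P$ is convex and nonnegative, and $P(E_t\omega)=tP(\omega)$. Differentiation at $t=1$ gives item 2.

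The zero set of $P$ is convex and contains the origin. A polynomial that vanishes on a segment vanishes on its line, so this set is a subspace. It is invariant under $E_{1/2}$, and hence spanned by eigenvectors of $\Lambda$. An eigenvector $d$ with eigenvalue $1/k>0$ has $k(d)=k$, so $P(d)=\lim_{t\to0}h(td)/t^k>0$. Thus $P$ vanishes exactly on $L$.

The $u$-variables have weight $1/2$, so

$$P=Q(\omega_u)+\langle\omega_u,G(\omega_v)\rangle+r(\omega_v).$$

The $v$-variables have weight at most $1/4$. Hence the monomials of $G$ have degree at least two, and those of $r$ have degree at least four. Convexity in $\omega_v$ for every $\omega_u$ forces the second derivatives of $G$ to vanish. Therefore $G=0$, and item 1 follows.

Finally, with $h_0=P$, the function $(\varepsilon,\omega')\mapsto h_\varepsilon(\omega)$ is continuous and positive on $[0,\bar\varepsilon]\times\{\|\omega'\|=1\}$. Compactness and convexity give item 4. ∎

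## 3 Statement of the Algorithm

The method maintains a point $x\in C^0$ and an estimate $\varepsilon\in(0,1]$ of its optimality gap. It has four ingredients.

**The frame.** Put

$$\psi(d)=f(x+d)+f(x-d)-2f(x)+\varepsilon\|d\|^2,\qquad S=\{d:\psi(d)\le\varepsilon\}.$$

For $l=1,\dots,n$, choose by a fixed rule a unit vector $d$ orthogonal to $a^1,\dots,a^{l-1}$. Find the least integer $m\ge0$ with $\psi(2^{-m}d)\le\varepsilon$, and set

$$t^l=2^{-m}d,\qquad a^l=\nabla\psi(2t^l).$$

The integer $m$ is found by doubling and bisection. The matrix $T$ with columns $t^l$ is the *frame* at $(x,\varepsilon)$. This is a polar version of the rounding procedure of Betke and Henk [1].

**Lemma 3.1** *The matrix $T$ is invertible, and $TB_1\subset S\subset3^nTB_1$, where $B_1$ is the unit ball of $\|\cdot\|_1$.*

**Proof.** The first inclusion holds because $S$ is convex and symmetric.

We have $\psi(2t^l)>\varepsilon$, also when $m=0$. Convexity therefore gives $\langle a^l,t^l\rangle>0$ and $|\langle a^l,d\rangle|\le2\langle a^l,t^l\rangle$ for $d\in S$. Since $\langle a^l,t^j\rangle=0$ for $j>l$, the matrix $T$ is invertible. If $Tw\in S$, the same relations give $|w_l|\le2+2\sum_{j<l}|w_j|$. Hence $1+\|w\|_1\le3^n$. ∎

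**The test.** Compute $y=Y(q_1,x,\varepsilon)$, where

$$q_1(y)=\langle\nabla f(x),y-x\rangle+n\varepsilon\|T^{-1}(y-x)\|^2.$$

The pair $(x,\varepsilon)$ *passes* if $q_1(y)\ge-\varepsilon$.

**The center.** Fix once and for all a *pattern* $w^1,\dots,w^N\in\Re^n$, where $N=2(n+1)^2$. Put

$$\varphi(w)=\big(f(x+Tw)-f(x)-\langle\nabla f(x),Tw\rangle\big)/\varepsilon.$$

Given $\eta\in(0,1]$, find $\beta=(M,b,p,\gamma)\in\Re^{n\times n}\times\Re^n\times\Re^n\times\Re$ minimizing

$$\sum_{j=1}^N\Big(\langle\nabla\varphi(w^j),Mw^j+b\rangle+\langle p,w^j\rangle+\gamma-\varphi(w^j)\Big)^2+\eta^2\|\beta\|^2.\tag{3.1}$$

Here $\|\beta\|$ is the Euclidean norm of all the entries. The *center* is

$$z=x+T\hat w,\qquad\hat w=\arg\min_w\big\{\|Mw+b\|^2+\eta^2\|w\|^2\big\}.\tag{3.2}$$

**The Newton point.** Form the residuals

$$\rho^j=\nabla f(x+Tw^j)-\nabla f(z)-\nabla^2f(z)(x+Tw^j-z)$$

and the positive semidefinite matrix $B=\nabla^2f(z)+\varepsilon^{-1}\sum_j\rho^j(\rho^j)^\top$. The *Newton point* is $\hat y=Y(q_2,x,\varepsilon)$, where

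$$q_2(y)=\langle\nabla f(z),y-z\rangle+\frac12\langle B(y-z),y-z\rangle+\frac{\varepsilon\eta}2\|y-x\|^2.\tag{3.3}$$

**Algorithm 3.1** *Choose $x^0\in C^0$ and $\theta_0\in(0,1]$, and set $\varepsilon_0=1$. Given $(x,\varepsilon,\theta)=(x^i,\varepsilon_i,\theta_i)$, proceed as follows.*

1. *Test $(x,\varepsilon)$. If it fails, set*
$$x^{i+1}=x+\frac{y-x}{\max\{1,\|T^{-1}(y-x)\|_1\}},$$
*keep $\varepsilon$ and $\theta$, and end the iteration. This is a* descent *iteration.*
2. *Otherwise compute $z$ and $\hat y$ with $\eta=\varepsilon^{2\theta}$. Set $x^{i+1}=\hat y$ if $f(\hat y)\le f(x)$, and $x^{i+1}=x$ if not.*
3. *If $(x^{i+1},\varepsilon^{1+\theta}/2)$ passes the test, set $\varepsilon_{i+1}=\varepsilon^{1+\theta}/2$ and keep $\theta$. The iteration is* successful. *Otherwise it is* unsuccessful, *and*
$$\varepsilon_{i+1}=\varepsilon/2,\qquad\theta_{i+1}=\theta/\sqrt{1+\theta^2}.$$

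All iterates are interior, by Lemma 2.1. The auxiliary points at which $f$ and its derivatives are evaluated may lie outside $C$.

## 4 Convergence Analysis

By A2, the set $\mathcal L=\{x\in C:f(x)\le f(x^0)\}$ is compact. We use Lemma 2.2 with $\bar\varepsilon=\max\{1,F(x^0)\}$.

In the lemmas below, $x\in\mathcal L\cap C^0$, $\varepsilon\in(0,1]$, $E=E_\varepsilon$, and $T$ is the frame at $(x,\varepsilon)$. The positive constants $K$ and $c$, and those implicit in $O(\cdot)$, may depend on the problem, $g$, $x^0$ and the pattern. They never depend on $x$, $\varepsilon$ or $\eta$.

**Lemma 4.1** *A descent iteration decreases $f$ by at least $3\varepsilon/4$. Hence $\{f(x^i)\}$ is nonincreasing and $\{x^i\}\subset\mathcal L$.*

**Proof.** Put $\sigma=\|T^{-1}(y-x)\|_1$ and $\alpha=1/\max\{1,\sigma\}$. Failure of the test gives $\langle\nabla f(x),y-x\rangle<-\varepsilon(1+\sigma^2)$. By convexity and Lemma 3.1,

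$$f(x^{i+1})-f(x)-\alpha\langle\nabla f(x),y-x\rangle\le\psi(\alpha(y-x))\le\alpha\sigma\varepsilon.$$

The decrease is therefore at least $\alpha(1-\sigma+\sigma^2)\varepsilon\ge3\varepsilon/4$. ∎

The next lemma says that the frame recovers the unknown scaling up to a bounded linear map.

**Lemma 4.2** *Fix $K_0>0$. If $F(x)\le K_0\varepsilon$, then $\xi:=E^{-1}x$, $A:=E^{-1}T$ and $A^{-1}$ are bounded uniformly in $x$ and $\varepsilon$.*

**Proof.** Since $h_\varepsilon(\xi)\le K_0$, item 4 of Lemma 2.2 bounds $\xi'$. Also $\xi_s=x_s$ is bounded. Next,

$$\psi(Ed)/\varepsilon=h_\varepsilon(\xi+d)+h_\varepsilon(\xi-d)-2h_\varepsilon(\xi)+\|Ed\|^2.$$

By item 3, this is at most $K\|d\|^2$ for $\|d\|\le1$. If it is at most one, then $h_\varepsilon(\xi+d)\le1+2K_0$ and $\|d_s\|\le1$, so $d$ is bounded. Thus $E^{-1}S$ lies between two fixed balls centered at zero. Now apply Lemma 3.1. ∎

**Lemma 4.3** *There are $K_1,\kappa>0$ such that:*

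1. *if $(x,\varepsilon)$ passes the test, then $F(x)\le K_1\varepsilon$;*
2. *if $F(x)\le\kappa\varepsilon$, then $(x,\varepsilon)$ passes the test.*

**Proof.** For item 1, we may suppose that $\Delta:=F(x)>\varepsilon$. As in Lemma 4.2, $E_\Delta^{-1}x$ is bounded. The Hessian bound for $h_\Delta$ gives

$$\psi(tx)\le K\Delta t^2\qquad(0\le t\le1),$$

where we may take $K\ge1$. Choose $t=(\varepsilon/(K\Delta))^{1/2}$. Then $tx\in S$ and $(1-t)x\in\mathcal L$. Since $\langle\nabla f(x),x\rangle\ge\Delta$, Lemmas 2.1 and 3.1 yield

$$-\varepsilon\le q_1((1-t)x)+O(\varepsilon^2)\le-t\Delta+n9^n\varepsilon+O(\varepsilon^2).$$

Hence $\sqrt{\varepsilon\Delta}=O(\varepsilon)$, as required.

For item 2, let $\kappa\le1$ and use Lemma 4.2 with $K_0=1$. Move from $\xi$ a distance $\sqrt\kappa$ against the gradient of the nonnegative function $h_\varepsilon$. This gives

$$0\le\kappa-\sqrt\kappa\,\|\nabla h_\varepsilon(\xi)\|+K\kappa,$$

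so $\|\nabla h_\varepsilon(\xi)\|=O(\sqrt\kappa)$. For any $y=x+Tw\in C$, we have $\ell(y)-\ell(x)\ge-\kappa\varepsilon$. Therefore

$$q_1(y)/\varepsilon\ge-\kappa-K\sqrt\kappa\,\|w\|+n\|w\|^2\ge-(1+K^2)\kappa.$$

The last expression is at least $-1$ for small $\kappa$. ∎

We now specify the patterns for which the fit works. Let $\mathcal V$ be the space of polynomials

$$\omega\mapsto\langle\nabla P(\omega),V(\omega)\rangle+a(\omega),$$

where $V$ is an affine vector field and $a$ is an affine function. Its dimension is at most $(n+1)^2$, whatever the degree of $P$. By Lemma 2.2, $P\in\mathcal V$.

Call the pattern *admissible* if, for every $\xi$ and every invertible $A$, no nonzero member of $\mathcal V$ vanishes at all the points $\xi+Aw^j$. This property does not depend on $g$ or $x^0$. The following dimension count is of a kind familiar in parameter identification [17].

**Lemma 4.4** *Almost every pattern is admissible.*

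**Proof.** The triples $(G,A,\xi)$ with $G\in\mathcal V\setminus\{0\}$ and $A$ invertible form a semialgebraic set of dimension at most $(n+1)(2n+1)<N$. For a fixed triple, the patterns satisfying $G(\xi+Aw^j)=0$ for every $j$ form a set of dimension at most $N(n-1)$. The set of all such triples and patterns is thus semialgebraic of dimension less than $Nn$. Projection does not increase semialgebraic dimension [2], so the inadmissible patterns have measure zero in $\Re^{Nn}$. ∎

The next lemma is the central step.

**Lemma 4.5** *Suppose that the pattern is admissible, $(x,\varepsilon)$ passes the test, and $\varepsilon^\delta\le\eta^2$. Then $\zeta:=E^{-1}z$ satisfies*

$$\|\zeta\|\le K,\qquad\|\zeta_v\|\le K\eta.$$

**Proof.** By Lemmas 4.2 and 4.3, $(A,\xi)$ lies in a fixed compact set on which $A$ is invertible. Put

$$\varphi_0(w)=P(\xi+Aw)-P(\xi)-\langle\nabla P(\xi),Aw\rangle.$$

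Write (3.1) as $\|\Phi\beta-\mathbf y\|^2+\eta^2\|\beta\|^2$. Let $\Phi_0,\mathbf y_0$ be the corresponding data for $\varphi_0$. By Lemma 2.2,

$$\Phi-\Phi_0=O(\eta^2),\qquad\mathbf y-\mathbf y_0=O(\eta^2).$$

*Step 1: the computed fit is close to an exact one.* As $\beta$ varies, the functions

$$w\mapsto\langle\nabla\varphi_0(w),Mw+b\rangle+\langle p,w\rangle+\gamma\tag{4.1}$$

run exactly through $\{G(\xi+A\,\cdot):G\in\mathcal V\}$. This space contains $\varphi_0$, so $\Phi_0\beta=\mathbf y_0$ is solvable. By admissibility, every solution makes (4.1) identically equal to $\varphi_0$, and $\Phi_0$ has the constant rank $\dim\mathcal V$.

By compactness, the positive singular values of $\Phi_0$ are bounded away from zero. The solution of least norm is therefore

$$\beta_0=(M_0,b_0,p_0,\gamma_0)=\Phi_0^\top\chi,$$

with $\beta_0$ and $\chi$ bounded. Set $R=(\Phi^\top\Phi+\eta^2I)^{-1}$. The normal equations give

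$$\beta-\beta_0=R\Phi^\top(\mathbf y-\Phi\beta_0)-\eta^2R\Phi^\top\chi-\eta^2R(\Phi_0-\Phi)^\top\chi.$$

Since $\|R\Phi^\top\|\le1/(2\eta)$ and $\|\eta^2R\|\le1$, we obtain

$$\|\beta-\beta_0\|\le K\eta.\tag{4.2}$$

*Step 2: the exact field controls the degenerate coordinates.* Define $V(\xi+Aw)=A(M_0w+b_0)$. This affine field has bounded coefficients, and $\langle\nabla P,V\rangle-P$ is affine.

The polynomial $\langle\nabla Q,V_u\rangle-Q$ has degree at most two. Every monomial of $\langle\nabla r,V_v\rangle-r$ has degree at least three. Consequently,

$$\langle\nabla Q,V_u\rangle-Q\ \text{ is affine},\qquad\langle\nabla r(\omega_v),V_v(\omega)\rangle=r(\omega_v).\tag{4.3}$$

Fix $\omega_u,\omega_s$ and solve $\dot v=V_v(\omega_u,v,\omega_s)$ with $v(0)=0$. By (4.3), $r(v(t))=e^tr(0)=0$, so $v(t)\equiv0$. Hence $V_v(\omega_u,0,\omega_s)=0$, which means that $V_v$ is a linear function of $\omega_v$ alone. On the unit sphere, $r$ has a positive minimum and $\nabla r$ is bounded. Thus (4.3) gives

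$$\|V_v(\omega)\|\ge c\|\omega_v\|.\tag{4.4}$$

*Step 3: the exact field has a bounded zero.* Write $V_u(u,0,0)=Uu+u_0$. The quadratic terms in (4.3) give $\langle\nabla Q(u),Uu\rangle=Q(u)$, and so $\|Uu\|\ge c\|u\|$. The point $\omega^\circ=(-U^{-1}u_0,0,0)$ is therefore bounded and satisfies $V(\omega^\circ)\in L$. For $w^\circ=A^{-1}(\omega^\circ-\xi)$, this says that $M_0w^\circ+b_0\in A^{-1}L$.

The function $\varphi_0$ is invariant along $A^{-1}L$. Projecting $b_0$ and the columns of $M_0$ onto $(A^{-1}L)^\perp$ thus leaves (4.1) unchanged. Since $\beta_0$ has least norm, they already lie in $(A^{-1}L)^\perp$. It follows that $M_0w^\circ+b_0=0$.

*Step 4: conclusion.* Compare $\hat w$ with $w^\circ$ in (3.2), and use (4.2). This gives $\|\hat w\|\le K$ and $\|M\hat w+b\|\le K\eta$. Hence $\zeta=\xi+A\hat w$ is bounded, and (4.2) gives $\|V(\zeta)\|\le K\eta$. Now apply (4.4). ∎

**Lemma 4.6** *There is $\bar\eta>0$ such that, under the hypotheses of Lemma 4.5 and for $\eta\le\bar\eta$,*

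$$F(\hat y)\le K\varepsilon\eta,\qquad\|\hat y-\bar x\|^2\le\|x-\bar x\|^2+K\eta\quad\text{for all }\bar x\in X^*.$$

**Proof.** Put $\omega^j=\xi+Aw^j$ and

$$\hat\rho^j=E\rho^j/\varepsilon=\nabla h_\varepsilon(\omega^j)-\nabla h_\varepsilon(\zeta)-\nabla^2h_\varepsilon(\zeta)(\omega^j-\zeta).$$

Let $J$ be the second order Taylor polynomial of $h_\varepsilon$ at $\zeta$. Up to an additive constant,

$$q_2(y)=\ell(y)+\varepsilon\,m(E^{-1}y)+\frac{\varepsilon\eta}2\|y-x\|^2,\qquad m(\omega)=J(\omega)+\frac12\sum_j\langle\hat\rho^j,\omega-\zeta\rangle^2.$$

The function $m$ depends only on $\omega'$.

At $\zeta$ and the $\omega^j$, replacing $h_\varepsilon$ by $Q+r$ changes values and derivatives up to order two by $O(\eta^2)$. The Taylor expansion of $Q$ is exact. By Lemma 4.5, $r$ and its first two derivatives are $O(\eta^2)$ at $\zeta_v$. Therefore, for all $\omega$,

$$J(\omega)=Q(\omega_u)+O(\eta^2)(1+\|\omega'\|^2),$$

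$$\langle\hat\rho^j,\omega-\zeta\rangle=\langle\nabla r(\omega^j_v),\omega_v\rangle+O(\eta)(1+\|\omega'\|).$$

For $d\ne0$ in the $v$-space, the polynomial $\omega\mapsto\langle\nabla r(\omega_v),d\rangle$ belongs to $\mathcal V$. It is nonzero because $r(d)>r(0)$. Admissibility and compactness give

$$\sum_j\langle\nabla r(\omega^j_v),d\rangle^2\ge c\|d\|^2.$$

Using $(a+b)^2\ge a^2/2-b^2$, we conclude that, for small $\eta$,

$$m(\omega)\ge c\|\omega'\|^2-K\eta^2\ \text{ for all }\omega,\qquad m\le K\eta^2\ \text{ on }L.$$

Every $\bar x\in X^*$ lies in $L$ and satisfies $\ell(\bar x)=0$. Apply (2.2) with $\bar y=\bar x$ and $\nu=\varepsilon\eta$, divide by $\varepsilon$, and use $\varepsilon\le\varepsilon^\delta\le\eta^2$. With $\hat\omega=E^{-1}\hat y$, the result is

$$\frac{\ell(\hat y)}\varepsilon+c\|\hat\omega'\|^2+\frac\eta2\|\hat y-\bar x\|^2\le\frac\eta2\|x-\bar x\|^2+K\eta^2.$$

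All three terms on the left are nonnegative, so the second assertion follows. We also obtain $\ell(\hat y)\le K\varepsilon\eta$ and $\|\hat\omega'\|^2\le K\eta$. Since $h_\varepsilon$ and its gradient vanish at zero, its Hessian bound gives $h(\hat y)\le K\varepsilon\|\hat\omega'\|^2$. This proves the first assertion. ∎

We say that a nonnegative sequence has *R-order at least* $\varrho>1$ if it is bounded by $K\exp(-c\varrho^i)$ for some $K,c>0$.

**Theorem 4.1** *Assume A1–A3. In particular, $f$ may be any real analytic convex function on $\Re^n$ for which (1.1) has a nonempty bounded solution set. Let $\{x^i\}$ be generated by Algorithm 3.1.*

1. *For every pattern, $f(x^i)-\min_Cf$ tends to zero at least R-linearly, and every accumulation point solves (1.1).*
2. *For every admissible pattern, hence for almost every pattern, all but finitely many iterations are successful. The sequence $\{\theta_i\}$ is eventually equal to some $\bar\theta>0$, and $f(x^i)-\min_Cf$ has R-order at least $1+\bar\theta$.*
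3. *For an admissible pattern, as $\tau\to0$, objective accuracy $\tau$ requires $O(\log\log(1/\tau))$ subproblems, least squares solves, gradients and Hessians, and $O((\log\log(1/\tau))^2)$ function values.*

**Proof.** By Lemma 4.1, every run of descent iterations is finite. At any other iteration, $F(x^i)\le K_1\varepsilon_i$ and $\varepsilon_{i+1}\le\varepsilon_i/2$. A successful iteration is not followed by a descent iteration. An unsuccessful one is followed by at most $8K_1/3$ of them. Thus, after the first passed test, $F(x^i)\le2K_1\varepsilon_i$, and $\varepsilon_i$ is halved within a bounded number of iterations. This proves item 1.

After $j$ unsuccessful iterations,

$$\theta=(\theta_0^{-2}+j)^{-1/2},\qquad\varepsilon^\theta\le2^{-j\theta}.$$

Both right-hand sides tend to zero as $j\to\infty$. For large $j$ we therefore have $\theta\le\delta/4$, which gives $\varepsilon^\delta\le\eta^2$, and also $\eta\le\bar\eta$. Whenever Step 2 is executed with $j$ large enough, Lemma 4.6 yields

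$$F(x^{i+1})\le K\varepsilon^{1+2\theta}\le\kappa\,\varepsilon^{1+\theta}/2.$$

By Lemma 4.3, the iteration is successful. Hence only finitely many iterations are unsuccessful, and eventually all are successful. From then on,

$$\varepsilon_{i+1}=\varepsilon_i^{1+\bar\theta}/2,\qquad F(x^i)\le K_1\varepsilon_i,$$

which proves item 2.

For item 3, only the function values used in the frames remain to be counted. For unit $d$ and $0\le t\le1$, we have $\psi(td)\le Kt^2$. Each search therefore seeks an integer $m=O(1+\log(1/\varepsilon))$. At iteration $i$ this is $O(2^i)$, so doubling and bisection use $O(1+i)$ values. Summation over $i$ completes the proof. ∎

We next turn to the iterates.

**Theorem 4.2** *Assume A1–A3 and an admissible pattern, and let $\bar\theta$ be as in Theorem 4.1.*

1. *The distance from $x^i$ to $x^*+L$ has R-order at least $1+\bar\theta$. If $f$ is affine on no line, the same holds for $\|x^i-x^*\|$.*
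2. *If $C$ is semialgebraic, then $\operatorname{dist}(x^i,X^*)$ has R-order at least $1+\bar\theta$.*
3. *If $\theta_0\le\delta/4$, then the whole sequence converges to a solution, for arbitrary $C$.*

**Proof.** For large $i$, the vectors $E_{\varepsilon_i}^{-1}x^i$ are bounded by Lemma 4.2. Hence $\|(x^i)'\|\le K\varepsilon_i^\delta$. If $f$ is affine on no line, then $L=\{0\}$. This proves item 1.

For item 2, note that

$$X^*=\{x\in C:\ell(x)+\|x'\|=0\}$$

is semialgebraic. We use the Łojasiewicz inequality [2]: if two nonnegative continuous semialgebraic functions on a compact semialgebraic set have the same zeros, each is bounded by a constant times a positive power of the other. Apply it on the intersection of $C$ with a closed ball containing $\mathcal L$. We obtain

$$\operatorname{dist}(x^i,X^*)\le K\big(\ell(x^i)+\|(x^i)'\|\big)^c.$$

Item 2 follows from item 1 and $\ell(x^i)\le F(x^i)$.

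For item 3, Lemma 4.6 applies at all sufficiently late iterations. Thus

$$\|x^{i+1}-\bar x\|^2\le\|x^i-\bar x\|^2+K\varepsilon_i^{2\bar\theta}\qquad(\bar x\in X^*).$$

The errors are summable, so $\|x^i-\bar x\|$ converges for every solution $\bar x$. Take $\bar x$ to be an accumulation point. ∎

## 5 A Lower Bound for Smooth Functions

Condition A3 cannot simply be omitted, even in one variable. The proof uses a resisting oracle in the manner of Nemirovski and Yudin [14].

**Theorem 5.1** *Consider a deterministic method that selects $t_0,t_1,\dots\in\Re$, each from the values and all derivatives of $f$ at the preceding points. There is a convex $f\in C^\infty(\Re)$ with a unique minimizer such that*

$$f(t_i)-\min f\ge\frac{5^{-i-2}}{(i+9)!}\qquad\text{for all }i.$$

*Hence accuracy $\tau$ requires $\Omega(\log(1/\tau)/\log\log(1/\tau))$ evaluations.*

**Proof.** Put $a_i=1/(i+7)!$ and $I_0=[0,1]$. Outside $I_0$, let $f=a_0\operatorname{dist}(\cdot,I_0)$.

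Suppose that $f$ is defined outside a closed interval $I_i$ of length $5^{-i}$, with equal limits at its endpoints and slopes $-a_i$ and $a_i$ next to them. Choose $I_{i+1}$ to be the second or fourth closed fifth of $I_i$, so that $t_i\notin I_{i+1}$.

On the two components of $I_i\setminus I_{i+1}$, let $f'$ pass smoothly and monotonically from $-a_i$ to $-a_{i+1}$, and from $a_{i+1}$ to $a_i$, being constant near the ends. Arrange that $|f'|$ has mean $3a_i/4$ on the short component and $a_i/4$ on the long one. Since $a_{i+1}\le a_i/8$, this can be done with rescaled convex combinations of two fixed smooth monotone transitions from $0$ to $1$, with means $1/8$ and $7/8$.

The integrals of $f'$ over the two components cancel. Hence $f$ has equal limits at the endpoints of $I_{i+1}$, and the construction continues. All information at $t_i$ is now fixed.

On $I_i\setminus I_{i+1}$, the $m$-th derivative of $f'$ is $O(5^{im}a_i)$, which tends to zero for each $m$. The resulting function therefore extends to a convex $C^\infty$ function, whose only minimizer is the common point of the intervals. The segment from $t_i$ to that point contains a component of $I_{i+1}\setminus I_{i+2}$. This component has length at least $5^{-i-2}$, and $|f'|\ge a_{i+2}$ on it. ∎

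## 6 Concluding Remarks

The subproblems of Algorithm 3.1 have the same algebraic form as those of [7]. Each is an equation

$$Hy+\nabla g(y)=b$$

with $H$ positive definite. What changes is the point at which the model is built, the residual term added to the Hessian, and the control of the parameters. For convex objectives of finite type with a nonempty bounded solution set, and for almost every pattern, these changes restore superlinear convergence of the objective values at every order of degeneracy.

The convergence proofs use the subproblems only through feasibility and (2.2). They therefore also hold if the distance term is omitted and $q$ is minimized over $C$ directly. In that version $C$ need not have an interior. Taking $C$ to be an epigraph covers the sum of an analytic convex function and any closed proper convex function, provided that the set of minimizers is nonempty and bounded.

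The bounds are asymptotic and assume exact arithmetic. They count subproblems rather than the work of solving them, which depends on $C$ and $g$. The order and the constants depend on the problem, and a direct solution of (3.1) costs $O(n^6)$ operations. We have not tested the method numerically and make no claim about its practical efficiency.
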